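# The Measurement Cost of the Amplitude in One-bit Compressed Sensing using Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many one-bit measurements are needed to estimate the amplitude of a signal in the range of a generative network, when Gaussian noise precedes the quantizer and random sign flips follow it. Let $n$ be the signal dimension, and put $k=sd\log N$ for networks of latent dimension $s$, depth $d$ and width $N$. If the flip probability is known, accuracy $\epsilon$ takes order $\epsilon^{-2}+\min\{k,\sqrt n\}/\epsilon$ measurements in the worst case. If it is unknown, an additional $\min\{k,n^{3/4}/\sqrt\epsilon\}$ measurements are necessary and sufficient. At constant accuracy, one unknown scalar therefore raises the cost from $\min\{k,n^{1/2}\}$ to $\min\{k,n^{3/4}\}$. In the regime governed by the exponent $3/4$, we also find the minimax mean squared error with its exact constant. It is attained by an explicit estimator that does not use the generator.

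## I. Introduction

One-bit compressed sensing (CS) keeps only the signs of linear measurements [1]. Rescaling the signal does not change these signs, so most of the theory concerns the direction of the signal. Kafle, Joseph and Varshney [2] report experiments in which a generative prior recovers the amplitude as well, although their guarantees assume a unit-norm signal. Their experimental model has Gaussian noise before the quantizer and random sign flips after it. Their analysis treats the flip probability both as known and as unknown.

These ingredients suggest a question. How many measurements does the amplitude cost in this model, and how does the cost depend on the generator and on knowledge of the flip probability?

The Gaussian noise supplies a scale, since a stronger signal suffers fewer sign errors. The flips hide this scale, since a strong signal with many flips resembles a weak signal with few. We show that the resemblance lasts far beyond the point where the signal becomes detectable, and that it can end well before the direction is recovered.

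### A. Related Literature

Generative priors were introduced to CS in [3]. Direction recovery from one-bit measurements with such priors is studied in [2], [4], [5]. The amplitude can be recovered by adding dithers that the decoder knows [6], [7]. Here the noise realization is unobserved.

In linear regression with isotropic design, order $\sqrt n$ samples suffice to estimate the signal strength [8], and sparsity can lower this number [9]. Kong and Valiant [10] obtained the order $\sqrt n$ for logistic regression. Moment estimators for generalized linear models are developed in [11]. These results assume a known link function. With unknown misclassification probabilities, binary regression was studied in fixed dimension in [12]. A related lower bound of order $n^{2/3}$, for testing halfspaces when the covariance is unknown, appears in [13].

Our proofs use the cavity method [14], a decomposition due to Bauerschmidt and Bodineau [15], sawtooth networks [16], and channel resolvability [17]. Networks that encode many signals were used for lower bounds in linear CS in [18].

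### B. Our Contributions

- *Algorithm development:* We give two amplitude estimators that do not need the flip probability. One uses the generator. The other runs in polynomial time and never estimates the direction.
- *Measurement bounds:* We determine the required number of measurements up to constant factors, jointly in the accuracy, dimension, depth and width (Theorem 1).
- *Exact error:* For $n^{3/4}\ll m\ll n$ measurements and $m\le ck$, we determine the leading constant of the minimax error (Theorem 2).

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The standard normal distribution function is $\Phi$, and $H_l$ is the monic Hermite polynomial of degree $l$. The Hermite coefficients of $\psi$ are $\mu_l(\psi)=\int\psi H_l\,d\Phi=\int\psi^{(l)}d\Phi$. We say that $\psi$ has *order* $o$ if $\mu_l(\psi)=0$ for all $l<o$. Total variation distance is denoted by TV, and $a\ll b$ means $a/b\to0$.

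## II. System Model and the Amplitude Estimators

We observe $A$, with rows $a_i^T$, and
$$y_i=\eta_i\operatorname{sign}(a_i^Tx^*+\nu_i),\qquad i=1,\dots,m. \tag{1}$$
Here $a_i\sim\mathcal N(0,I_n)$, $\nu_i\sim\mathcal N(0,1)$, and $\eta_i\in\{\pm1\}$ with $\mathbb P\{\eta_i=1\}=\alpha$, all independent. The units are chosen so that the signal-to-noise ratio per measurement is $\|x^*\|^2$. We denote the law of the data by $P_{x^*,\alpha}$, and put
$$\rho=\|x^*\|,\quad u=x^*/\rho,\quad \lambda=2\alpha-1,\quad \kappa=\rho/\sqrt{1+\rho^2}.$$
Then $\mathbb E[y_i\mid a_i]=f(a_i^Tu)$ with $f(t)=\lambda(2\Phi(\rho t)-1)$. Since $\int f(t+b)\,d\Phi(t)=\lambda(2\Phi(\kappa b)-1)$, the coefficients $\mu_l=\mu_l(f)$ satisfy
$$\mu_0=\mu_2=0,\qquad \mu_1=\sqrt{2/\pi}\,\lambda\kappa,\qquad \mu_3=-\mu_1\kappa^2. \tag{2}$$
If $\alpha$ is known, $\mu_1$ determines the amplitude. Otherwise $\mu_3$ is needed too.

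*Estimation without the generator.* Define
$$H(a;b_1,b_2,b_3)=\prod_{j=1}^3a^Tb_j-(a^Tb_1)(b_2^Tb_3)-(a^Tb_2)(b_1^Tb_3)-(a^Tb_3)(b_1^Tb_2).$$
Let $U$ be the average of $y_iy_ja_i^Ta_j$ over pairs of distinct indices. Let $W$ be the average of $y_{i_0}y_{i_1}y_{i_2}y_{i_3}H(a_{i_0};a_{i_1},a_{i_2},a_{i_3})$ over ordered quadruples of distinct indices. Their means are $\mu_1^2$ and $\mu_1^3\mu_3$, which leads to
$$\hat\rho_{\rm free}=\left(\frac{-W}{U^2+W}\right)^{1/2}. \tag{3}$$

*Estimation with the generator.* Let $\mathcal T$ be a finite net of the directions of the generator's outputs, specified in Appendix B. On the first half of the data, choose $v\in\mathcal T$ to maximize $\sum_iy_ia_i^Tv$. This is the cost function of [2] restricted to unit vectors. On the second half, let $T_l$ be the average of $y_iH_l(a_i^Tv)$. Given $v$, its mean is $\mu_l(u^Tv)^l$. We set
$$\hat\lambda^2=-\frac{\pi T_1^3}{2T_3},\qquad \hat\kappa^2=\frac{\pi\hat M}{2\hat\lambda^2},\qquad \hat\rho=\frac{\hat\kappa}{\sqrt{1-\hat\kappa^2}}, \tag{4}$$
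where $\hat M$ is either $U$ or $T_1^2$. The unknown overlap $u^Tv$ cancels in $\hat\lambda^2$. When $\alpha$ is known, $\lambda$ replaces $\hat\lambda$.

Under the assumptions below, and for $u^Tv\ge1/2$, the error-free arguments of each formula range over a compact set on which the formula is smooth. We evaluate the formula through a fixed smooth, compactly supported function that agrees with it near that set.

## III. Theoretical Analysis: Measurement Bound

We fix $0<\rho_-<\rho_+$ and $1/2<\alpha_-<\alpha_+<1$. The constants $c,C,\epsilon_0$, and those hidden in $\asymp$, depend only on these four numbers.

*Assumption 1:* The generator $G:[-1,1]^s\to\mathbb R^n$ belongs to the class $\mathcal G$ of $d$-layer networks with at most $N$ nodes per layer, weights in $[-1,1]$, arbitrary biases and 1-Lipschitz activations. Here $2\le s\le n$, $d\ge4$ and $N\ge n^3$. We put $k=sd\log N$.

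*Assumption 2:* The signal lies in $\mathcal S_G=\{G(z):\rho_-\le\|G(z)\|\le\rho_+\}$.

*Assumption 3:* The data follow (1) with $\alpha\in[\alpha_-,\alpha_+]$.

Let $m_{\rm un}(\epsilon)$ be the least $m$ such that every $G\in\mathcal G$ admits an estimator with
$$\mathbb P\{|\hat\rho-\|x^*\||>\epsilon\}\le1/4$$
for all admissible $x^*$ and $\alpha$. Define $m_{\rm kn}(\epsilon)$ in the same way, but allow the estimator to depend on $\alpha$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $0<\epsilon\le\epsilon_0$. Then*
$$m_{\rm kn}(\epsilon)\asymp\frac1{\epsilon^2}+\frac{\min\{k,\sqrt n\}}{\epsilon}, \tag{5}$$
$$m_{\rm un}(\epsilon)\asymp\frac1{\epsilon^2}+\frac{\min\{k,\sqrt n\}}{\epsilon}+\min\left\{k,\frac{n^{3/4}}{\sqrt\epsilon}\right\}. \tag{6}$$
*The lower bounds already hold for ReLU networks with a linear output layer.*

*Proof:* See Appendix B.

### A. Discussion

The first term of (6) is the cost when the direction is known. The second is the cost of the unknown direction, and the third is the cost of the unknown flip probability. Knowing $\alpha$ saves more than a constant factor exactly when $k\gg\sqrt n/\epsilon$ and $\epsilon\gg n^{-1/2}$.

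The exponent $3/4$ has a simple explanation. Without a prior, $m$ measurements give a direction whose overlap with $u$ is of order $\sqrt{m/n}$. Along this direction, $\mu_3$ is attenuated by $(m/n)^{3/2}$, while the sampling noise is $m^{-1/2}$. These balance at $m=n^{3/4}$. The main work is to show that no other statistic does better.

The generator acts abruptly. For $m\le ck$, it does not help with the flip probability in the worst case. For $m\ge Ck$, it gives a direction with constant overlap, and (4) then estimates $\lambda$ at the rate $m^{-1/2}$.

### B. Extension to the Exact Asymptotic Error

For unknown $\alpha$, define
$$\mathcal R=\sup_{G\in\mathcal G}\ \inf_{\hat\rho}\ \sup_{x^*\in\mathcal S_G,\ \alpha}\mathbb E(\hat\rho-\|x^*\|)^2,\qquad V(\rho,\alpha)=\frac{3\pi^4(1+\rho^2)^8}{32\,(2\alpha-1)^8\rho^{10}}.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $n\to\infty$, and $n^{3/4}\ll m\ll n$. Uniformly in $x^*$ and $\alpha$,*
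$$\mathbb E(\hat\rho_{\rm free}-\rho)^2\le(1+o(1))\,V(\rho,\alpha)\,\frac{n^3}{m^4}.$$
*If also $m\le ck$, then*
$$\mathcal R=(1+o(1))\,\frac{n^3}{m^4}\max_{\rho\in[\rho_-,\rho_+],\ \alpha\in[\alpha_-,\alpha_+]}V(\rho,\alpha).$$

*Proof:* See Appendix C.

Thus, for $m\le ck$, the worst generator does not improve even the leading constant. As $m$ crosses from $ck$ to $Ck$ within this regime, the error drops from order $n^{3/2}/m^2$ to order $\sqrt n/m$. The constant $V$ is smallest at the signal-to-noise ratio $\rho^2=5/3$.

### C. Comparison With the Results in [2] and [10]

The guarantees in [2] take the amplitude as given, and their measurement bound is at least of order $k$. Theorem 1 shows that the amplitude can be estimated with far fewer measurements when $k\gg n^{3/4}$.

Formula (5) follows the pattern of [8]–[10], whose quadratic statistic we use as $U$. What (5) adds is the matching dependence on the network. The main new results are (6) and Theorem 2.

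The $\sqrt n$ lower bound in [10] compares a signal with pure noise. Beyond $m\asymp\sqrt n$, both of our hypotheses are easily distinguished from pure noise, so that comparison gives nothing. We instead bound the Fisher information that remains after averaging over the direction.

### D. Limitations

The results are worst-case over $\mathcal G$. A particular generator may reveal the amplitude through the shape of its range. No such guarantee holds over the whole class without the noise $\nu_i$, because a range can contain a segment of a ray.

The search over $\mathcal T$ is not claimed to be efficient. Also, $V>1800$, so Theorem 2 describes very large dimensions. We report no simulations.

## IV. Conclusion

We determined the measurement cost of the amplitude in noisy one-bit CS with generative networks. An unknown flip probability changes the dimension exponent from $1/2$ to $3/4$, unless the generator is small enough to reveal the direction first. In the new regime, a fourth-order U-statistic is asymptotically minimax. Non-Gaussian matrices and growing signal-to-noise ratios remain to be treated.

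## Appendix A: Toolbox

A measure has *Poincaré constant* $K$ if $\operatorname{Var}F\le K\,\mathbb E\|\nabla F\|^2$ for all smooth $F$.

**Lemma 1** (standard facts).

1. *[19] Products of measures with Poincaré constant $K$ have constant $K$. Reweighting by a function with values in $[\gamma,2]$ multiplies the constant by at most $2/\gamma$. A density $e^{-\phi}$ with $\nabla^2\phi\succeq I/K$ has constant $K$.*
2. *[20, Theorem 4.6.1] For each $\eta>0$ there is $c_\eta>0$ such that, for $m\le c_\eta n$, we have $\|AA^T/n-I\|\le\eta$ with probability at least $1-2e^{-c_\eta n}$.*
3. *(van Trees [21]) In a regular scalar family with Fisher information at most $I$, the prior with density $a^{-1}\cos^2(\pi(\rho-\rho_0)/2a)$ on $[\rho_0-a,\rho_0+a]$ has quadratic Bayes risk at least $(I+\pi^2/a^2)^{-1}$.*

The next lemma adapts the argument of [15].

**Lemma 2.** *Let $\ell_i:\mathbb R\to[\gamma,2]$ with $0<\gamma\le1$, and suppose $\|AA^T/n-I\|\le\gamma/12$. The density proportional to $e^{-n\|w\|^2/2}\prod_i\ell_i(a_i^Tw)$ has Poincaré constant at most $8/(\gamma n)$.*

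*Proof:* Put $\eta=\gamma/12$, $\Sigma=AA^T/n$ and $h=Aw$. The component of $w$ in $\ker A$ is Gaussian and independent of $h$. The other component is a linear image of $h$ under a map of squared norm at most $2/n$. It therefore suffices to show that $h$ has constant $2K$, where $K=2/\gamma$.

Write $\Sigma^{-1}=(1-\eta)^{-1}I-J$, so that $0\preceq J\preceq3\eta I$. The law of $h$ is a marginal of the density proportional to
$$\exp\left(-\frac{\|h\|^2}{2(1-\eta)}+\xi^TJ^{1/2}h-\frac{\|\xi\|^2}2\right)\prod_i\ell_i(h_i).$$
Given $\xi$, this is a product measure with constant $K$, so $\operatorname{Cov}(h\mid\xi)\preceq KI$. The negative log-density of $\xi$ has Hessian $I-J^{1/2}\operatorname{Cov}(h\mid\xi)J^{1/2}\succeq I/2$. Hence $\xi$ has constant 2. Moreover,
$$\|\nabla_\xi\mathbb E[F\mid\xi]\|^2=\|J^{1/2}\operatorname{Cov}(h,F\mid\xi)\|^2\le\tfrac12\operatorname{Var}(F\mid\xi).$$
The law of total variance gives $\operatorname{Var}F\le2\,\mathbb E\operatorname{Var}(F\mid\xi)\le2K\,\mathbb E\|\nabla F\|^2$. ∎

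**Lemma 3.** *Let $\psi_1,\dots,\psi_r$ be smooth, with bounded derivatives of every positive order. Suppose they have orders $o_1,\dots,o_r$ with $\sum o_i\ge2p-1$. Let $w^1,\dots,w^r$ have Gram matrix $Q$, and put $\Delta=\|Q-I\|_F$. For $a\sim\mathcal N(0,I_n)$,*
$$\Big|\mathbb E_a\prod_i\psi_i(a^Tw^i)\Big|\le C'\Delta^p(1+\Delta)^r,$$
*where $C'$ depends only on $p$, $r$, and bounds on the values $\psi_i(0)$ and the derivatives.*

*Proof:* Let $\mathcal K(t)=\mathbb E\prod_i\psi_i(\xi_i)$ for $\xi\sim\mathcal N(0,I+t(Q-I))$. Gaussian integration by parts gives
$$\mathcal K^{(j)}(t)=\mathbb E\,\mathcal D^j\prod_i\psi_i(\xi_i),\qquad \mathcal D=\tfrac12\sum_{i,l}(Q-I)_{il}\,\partial_i\partial_l. \tag{7}$$
At $t=0$, each term is a multiple of $\prod_i\mu_{l_i}(\psi_i)$ with $\sum l_i=2j$. This vanishes for $j<p$. Each $\psi_i$ grows at most linearly, so $|\mathcal K^{(p)}(t)|\le C'\Delta^p(1+\Delta)^r$. Apply Taylor's theorem. ∎

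**Lemma 4.** *For $m\ge8$, we have $\mathbb EU=\mu_1^2$, $\mathbb EW=\mu_1^3\mu_3$, and*
$$\|U-\mathbb EU\|_4\le C\left(\frac1{\sqrt m}+\frac{\sqrt n}m\right),\qquad \|W-\mathbb EW\|_4\le C\left(\frac1{\sqrt m}+\frac{n^{3/2}}{m^2}\right).$$
*If $1\ll m\ll n$, then $\operatorname{Var}W\le(6+o(1))n^3/m^4$.*

*Proof:* Integration by parts gives $\mathbb E[ya]=\mu_1u$ and $\mathbb E[yH(a;b_1,b_2,b_3)]=\mu_3\prod_ju^Tb_j$, which yields the means. By Wick's formula, $\mathbb E_aH^2$ is the permanent of the Gram matrix of $b_1,b_2,b_3$. In particular, it is at most $6\prod_j\|b_j\|^2$.

Condition the kernel of $W$ on $r\ge1$ of its four measurements. If these include $i_0$, each omitted vector $y_ja_j$ is replaced by $\mu_1u$, and the $L^2$ norm is at most $Cn^{(r-1)/2}$. Otherwise the norm is at most $C$. Up to a sign, each conditional expectation is a Gaussian polynomial of degree at most six. The same bounds therefore hold in $L^4$, by hypercontractivity.

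Let $W-\mathbb EW=\sum_{r=1}^4W_r$ be the Hoeffding decomposition, with degenerate kernels $h_r$. We have shown $\|h_r\|_4\le Cn^{(r-1)/2}$. Martingale differences satisfy $\|\sum D_i\|_4^2\le C\sum\|D_i\|_4^2$. Applying this $r$ times, each time to the largest remaining index, gives
$$\|W_r\|_4\le Cm^{-r/2}n^{(r-1)/2}.$$
This proves the bound for $W$. The same argument with $r\le2$ applies to $U$.

The symmetrized kernel of $W$ averages four terms, one for each choice of $i_0$. Their signs agree and square to one. Two different terms are orthogonal, because one is a third Hermite polynomial in a vector in which the other is linear. Each has second moment $n^3+3n^2+2n$, the expected permanent. Thus
$$\mathbb EW_4^2\le\binom m4^{-1}\frac{n^3+3n^2+2n}4.$$
The terms with $r\le3$ are of smaller order when $m\ll n$. ∎

## Appendix B: Proof of Theorem 1

The proof has four steps.

- [A] We analyze the estimators of Section II.
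- [B] We bound the Fisher information about the amplitude under a Gaussian prior, along a curve on which $\mu_1$ is constant.
- [C] We show that a network in $\mathcal G$ can imitate Gaussian priors.
- [D] We combine these results to obtain the lower bounds.

### A. Upper Bounds

By Lemma 4 and Chebyshev's inequality, (3) succeeds when $m\ge C(\epsilon^{-2}+n^{3/4}/\sqrt\epsilon)$. For known $\alpha$, (4) with $\hat M=U$ succeeds when $m\ge C(\epsilon^{-2}+\sqrt n/\epsilon)$. If $\epsilon<n^{-1/2}$, both requirements are $O(\epsilon^{-2})$ and we are done. So assume $\epsilon\ge n^{-1/2}$.

The generator is $N^d$-Lipschitz, and normalization is $\rho_-^{-1}$-Lipschitz on $\{\|x\|\ge\rho_-\}$. Take a maximal $\rho_-N^{-d-1}$-separated subset of $G^{-1}(\mathcal S_G)$, and let $\mathcal T$ consist of its normalized images. A volume bound gives $\log|\mathcal T|\le Ck$. Some $v_0\in\mathcal T$ satisfies $\|v_0-u\|\le1/N$.

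Let $m_1=\lfloor m/2\rfloor$. The signs are independent of the components of the $a_i$ orthogonal to $u$. Hence
$$\frac1{m_1}\sum_{i\le m_1}y_ia_i=\hat\mu u+\frac{\xi}{\sqrt{m_1}},\qquad \xi\sim\mathcal N(0,I-uu^T),$$
where $\hat\mu$ has mean $\mu_1$ and variance at most $1/m_1$. For $m\ge C$, with probability at least $0.95$, we have $\hat\mu\ge\mu_1/2$ and $|\xi^T(v'-u)|\le C\sqrt k\,\|v'-u\|$ for all $v'\in\mathcal T$. Comparing $v$ with $v_0$ gives
$$\|v-u\|^2-N^{-2}\le C\sqrt{k/m}\,\big(\|v-u\|+N^{-1}\big).$$
Therefore $\|v-u\|\le N^{-1}+C\sqrt{k/m}$.

Suppose $m\ge Ck$, so that $u^Tv\ge1/2$. Given $v$, the variances of $T_1$ and $T_3$ are $O(1/m)$. With probability at least $0.9$ in total,
$$|\hat\lambda^2-\lambda^2|\le\frac C{\sqrt m},\qquad |T_1^2-\mu_1^2|\le C\left(\frac1{\sqrt m}+\frac km+\frac1{N^2}\right).$$
Since $N^{-2}\le n^{-6}\le\epsilon^{12}$, the last term is negligible. Use $\hat M=T_1^2$ if $k<\sqrt n$, and $\hat M=U$ otherwise. Then (4) succeeds when
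$$m\ge C\big(\epsilon^{-2}+k+\min\{k,\sqrt n\}/\epsilon\big).$$
Taking the better estimator in each case proves the upper bounds in (5) and (6).

### B. Fisher Information Along the Confounding Curve

Fix an interior point $(\rho_0,\alpha_0)$ of the parameter box. For $\rho$ near $\rho_0$, define $\alpha(\rho)$ by keeping $\lambda\kappa$ constant. Let $f$ be the link at $(\rho,\alpha(\rho))$, and let $g$ be its derivative in $\rho$ along this curve. By (2), $f$ has order 1 and $g$ has order 3, with
$$\mu_3(g)=-\frac{2\mu_1\rho}{(1+\rho^2)^2}. \tag{8}$$
Both functions, and their derivatives of each fixed order, are uniformly bounded. Also $|f|\le1-\gamma$ with $\gamma=2-2\alpha_+$.

Let $P_\rho$ be the law of the data when $x^*=\rho w$, $w\sim\mathcal N(0,I/n)$ and $\alpha=\alpha(\rho)$. Let $I(\rho)$ be its Fisher information.

**Proposition 1.** *If $\sqrt n\le m\le cn$, then $I(\rho)\le Cm^4/n^3$.*

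*Proof:* Put $q=m/n$, $f_i=f(a_i^Tw)$, $g_i=g(a_i^Tw)$ and $\ell_i=1+y_if_i\in[\gamma,2]$. Call the law under which the $y_i$ are fair signs independent of $A$ the *null law*. Relative to it, $P_\rho$ has density $\mathbb E_w\prod_i\ell_i$. The score is thus $\sum_iS_i$, where $S_i$ is the posterior mean of $y_ig_i/\ell_i$. By exchangeability,
$$I(\rho)=m\,\mathbb ES_1^2+m(m-1)\,\mathbb ES_1S_2. \tag{9}$$

*Posterior samples.* Let $\langle\cdot\rangle$ denote averaging over independent samples $w^1,\dots,w^r$ from the posterior given some subset of the measurements. Let $\Pi$ project onto the span of the corresponding rows.

Averaged over the data, each $w^j$ has the prior law and is independent of $A$. So $n\|\Pi w^j\|^2$ is chi-squared with at most $m$ degrees of freedom, and $\|w^j\|^2-1$ is $O(n^{-1/2})$ in every $L^p$. Given the data, the vectors $(I-\Pi)w^j$ are independent and keep their prior law. Splitting each inner product along $\Pi$ and $I-\Pi$ gives
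$$\mathbb E\langle\Delta^p\rangle\le C_{p,r}(q+n^{-1/2})^p\le C'_{p,r}\,q^p. \tag{10}$$

For a function $\psi$, write $K_\psi(w,w')=\mathbb E_a\psi(a^Tw)\psi(a^Tw')$.

*Diagonal term.* Use the posterior given measurements $2,\dots,m$. Then $S_1=y_1\langle g_1\rangle/(1+y_1\langle f_1\rangle)$, and $y_1$ has conditional mean $\langle f_1\rangle$. By Lemma 3 and (10),
$$\mathbb ES_1^2=\mathbb E\frac{\langle g_1\rangle^2}{1-\langle f_1\rangle^2}\le C\,\mathbb E\langle K_g\rangle\le Cq^3. \tag{11}$$

*Off-diagonal term.* Now use the posterior given $D$, the measurements $3,\dots,m$, and let $\operatorname{Cov}$ refer to it. Let $\mathbb E_0$ integrate measurements 1 and 2 under the null law. Their true conditional density is $Z=\langle\ell_1\ell_2\rangle\ge\gamma^2$. For $i=1,2$, set
$$b_i=\frac{y_i\langle g_i\rangle}{\langle\ell_i\rangle},\qquad e_i=y_ig_i-b_i\ell_i,\qquad \Gamma_{12}=\langle e_1\ell_2\rangle,\qquad \Gamma_{21}=\langle\ell_1e_2\rangle.$$
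Then $S_1=b_1+\Gamma_{12}/Z$ and $S_2=b_2+\Gamma_{21}/Z$. Expanding both sides verifies the identity
$$ZS_1S_2=\langle y_1g_1\,y_2g_2\rangle-\langle e_1e_2\rangle+\Gamma_{12}\Gamma_{21}/Z.$$
The first term has $\mathbb E_0$-mean zero. Also $\mathbb E_0\langle e_1e_2\rangle=\langle(\mathbb E_0e_1)^2\rangle\ge0$.

Let $\mathcal E$ be the event that rows $3,\dots,m$ satisfy the hypothesis of Lemma 2. The $S_i$ are bounded, so Lemma 1 gives
$$\mathbb ES_1S_2\le\mathbb E\big[1_{\mathcal E}\,\mathbb E_0(\Gamma_{12}\Gamma_{21}/Z)\big]+Ce^{-cn}. \tag{12}$$
Since $\langle e_1\rangle=0$,
$$y_1y_2\Gamma_{12}=\operatorname{Cov}(g_1,f_2)-b_1\operatorname{Cov}(f_1,f_2). \tag{13}$$
We bound both terms in the norm $\|X\|_*^2=\mathbb E[1_{\mathcal E}\mathbb E_0X^2]$.

For the second term, let $\mathbb E_ah(a)^2\le1$. The function $w\mapsto\mathbb E_a[h(a)f(a^Tw)]$ is $C$-Lipschitz, so its posterior variance is at most $C/n$ on $\mathcal E$. Taking the supremum over $h$ gives $\mathbb E_{a_2}\operatorname{Cov}(f_1,f_2)^2\le C/n$ for every $a_1$. Hence
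$$\|b_1\operatorname{Cov}(f_1,f_2)\|_*^2\le\frac Cn\,\mathbb E\langle g_1\rangle^2\le\frac{Cq^3}n. \tag{14}$$

For the first term, let $\tilde K_\psi$ be $K_\psi$ centered in each argument under the posterior. For any $\psi$ and $\varphi$,
$$\mathbb E_0\operatorname{Cov}\big(\psi(a_1^Tw),\varphi(a_2^Tw)\big)^2=\langle\tilde K_\psi\tilde K_\varphi\rangle\le\langle\tilde K_\psi^2\rangle^{1/2}\langle\tilde K_\varphi^2\rangle^{1/2}. \tag{15}$$
Centering is an orthogonal projection that removes constants. On $\mathcal E$, Lemma 2 therefore gives $\langle\tilde K_\psi^2\rangle\le(C/n)\langle\|\nabla K_\psi\|^2\rangle$. Moreover,
$$\nabla_wK_\psi=w\,\mathbb E_a[\psi''(a^Tw)\psi(a^Tw')]+w'\,\mathbb E_a[\psi'(a^Tw)\psi'(a^Tw')].$$
If $\psi$ has order 3, Lemma 3 applies to both expectations with $p=2$. For $f$, both are bounded. By (10),
$$\mathbb E1_{\mathcal E}\langle\tilde K_\psi^2\rangle\le Cq^4/n\quad(\psi\text{ of order }3),\qquad \mathbb E1_{\mathcal E}\langle\tilde K_f^2\rangle\le C/n. \tag{16}$$
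Thus $\|\operatorname{Cov}(g_1,f_2)\|_*^2\le Cq^2/n$.

By (12)–(14) and Cauchy–Schwarz, $\mathbb ES_1S_2\le Cq^2/n=Cq^3/m$. Substituting this and (11) into (9) proves the proposition. ∎

In particular, in the same range of $m$,
$$\mathrm{TV}(P_\rho,P_{\rho'})\le\frac12\left|\int_\rho^{\rho'}\sqrt{I(t)}\,dt\right|\le C|\rho-\rho'|\,\frac{m^2}{n^{3/2}}. \tag{17}$$

### C. Imitating Gaussian Priors With a Network

**Proposition 2.** *Let $n\ge C$, $J\le n^{1/4}$ and $\delta>0$. For $0\le b<J$, let $\alpha_b$ be admissible and $\rho_b\in[\rho_-+\delta,\rho_+-\delta]$. Let $\pi_b$ be a Gaussian law with independent coordinates, mean of norm at most $C$, coordinate variances at most $C/n$, and $\mathbb E_{\pi_b}(\|x\|-\rho_b)^2\le C/n$. Put $\bar P_b=\int P_{x,\alpha_b}\,\pi_b(dx)$. Suppose that some law $P_*$ satisfies*
$$\int\mathbb E_{P_*}\left(\frac{dP_{x,\alpha_b}}{dP_*}\right)^2\pi_b(dx)\le\Lambda\quad\text{for all }b.$$
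*Then there is a ReLU network $G\in\mathcal G$ such that, for every estimator and every nondecreasing $L:[0,\infty)\to[0,1]$,*
$$\sup_{x\in\mathcal S_G,\ b}\mathbb E_{x,\alpha_b}L\big(|\hat\rho-\|x\||+\delta\big)\ge\frac1J\sum_b\mathbb E_{\bar P_b}L(|\hat\rho-\rho_b|)-\mathrm{err},$$
*where $\mathrm{err}=\sqrt\Lambda\,e^{-ck}+C\sqrt{m/n}+C/(n\delta^2)$.*

*Proof:* We build a random network whose outputs at fixed latent points are close to pairwise independent samples from each $\pi_b$.

*Uniform variables.* For an integer $B$ and $t\in[0,1]$, let
$$\operatorname{saw}_B(t)=\operatorname{dist}(Bt,2\mathbb Z)=Bt_++2B\sum_{i=1}^{B-1}(-1)^i(t-i/B)_+.$$
This is a signed sum of at most $2B^2$ ReLU nodes, and $\operatorname{saw}_B\circ\operatorname{saw}_{B'}=\operatorname{saw}_{BB'}$. Take $B=\lfloor N^{1/4}\rfloor$ and $K=B^{d-2}$. For large $n$, we have $2s\le K^{3/4}$.

Draw independent uniform variables $\zeta_l,\xi_{li}\in[0,1]$. For each $l\le n$, the first $d-2$ layers compute
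$$u_l(z)=\operatorname{saw}_K\Big(\frac{2\zeta_l}K+\frac1s\sum_{i<s}\xi_{li}z_i\Big).$$
They also carry $2J$ copies of $(z_s)_+$. The width is at most $2nB^2+2J\le N$.

For $p\in\{0,\dots,\lfloor K/2s\rfloor\}^{s-1}$, put $z_{b,p}=(2sp/K,\ b/J)$. The number $M$ of indices $p$ satisfies $\log M\ge\frac{s-1}4\log K\ge ck$. At these points the argument of $\operatorname{saw}_K$ lies in $[0,1]$, and
$$u_l=2\operatorname{dist}(\zeta_l+\xi_l^Tp,\mathbb Z).$$
For $p\ne p'$, the pair $(\zeta_l+\xi_l^Tp,\ \zeta_l+\xi_l^Tp')$ is uniform modulo one. Thus the vectors $(u_l)_{l\le n}$ are uniform on $[0,1]^n$ and pairwise independent in $p$.

*Gaussian variables.* Let $\psi$ interpolate $\Phi^{-1}$ linearly at the points $i/n$, $0<i<n$, and be constant on the two end intervals. Since $(\Phi^{-1})'(t)\le C/\min\{t,1-t\}$, its slopes are at most $Cn$, it is bounded by $C\log n$, and
$$\int_0^1(\psi-\Phi^{-1})^2\le\frac Cn\sum_{i\ge1}i^{-2}+C\int_0^{1/n}\log^2(nt)\,dt\le\frac Cn.$$
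Let $\theta_{bl}$ and $\sigma_{bl}$ be the coordinate means and standard deviations of $\pi_b$. Define
$$\Psi_l(t+2b)=\theta_{bl}+\sigma_{bl}\psi(t),\qquad t\in[0,1],$$
and interpolate linearly in the gaps. This function has $O(Jn)$ breakpoints and slopes $O(\sqrt n)$. By duplicating nodes, we realize it with $O(Jn^{3/2})$ ReLU nodes and weights in $[-1,1]$. The last two layers compute $G_l(z)=\Psi_l(u_l(z)+2J(z_s)_+)$, using $O(Jn^{5/2})\le N$ nodes.

Let $X_{b,p}$ have coordinates $\theta_{bl}+\sigma_{bl}\Phi^{-1}(u_l(z_{b,p}))$. For each $b$, these vectors are pairwise independent with law $\pi_b$, and
$$\mathbb E\|G(z_{b,p})-X_{b,p}\|^2\le C/n.$$

*Comparison of the data laws.* Pairwise independence and Cauchy–Schwarz under $P_*$ give
$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_pP_{X_{b,p},\alpha_b},\ \bar P_b\Big)\le\sqrt{\Lambda/M}.$$
The conditional mean of each $y_i$ is Lipschitz in $a_i^Tx$ and bounded away from $\pm1$. The Kullback–Leibler divergence and Pinsker's inequality therefore give
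$$\mathrm{TV}(P_{x,\alpha},P_{x',\alpha})\le C\sqrt m\,\|x-x'\|. \tag{18}$$
So replacing $X_{b,p}$ by $G(z_{b,p})$ adds at most $C\sqrt{m/n}$ in expectation. By Chebyshev's inequality, the expected fraction of indices with $|\|G(z_{b,p})\|-\rho_b|>\delta$ is at most $C/(n\delta^2)$.

Fix a network for which the total variation distance plus this fraction, averaged over $b$, is at most err. Every remaining point $x=G(z_{b,p})$ lies in $\mathcal S_G$ and satisfies $|\hat\rho-\rho_b|\le|\hat\rho-\|x\||+\delta$. Averaging over $p$ and $b$ proves the claim. ∎

### D. Lower Bounds

Let $(\rho_0,\alpha_0)$ be the center of the box, and let $\mathbf e$ be the first coordinate vector. The network $G(z)=(\rho_0+3\epsilon(z_1)_+)\mathbf e$, inequality (18), and a two-point test give $m_{\rm kn}\ge c\epsilon^{-2}$.

Let $C_1$ be a large constant. If $\epsilon\le C_1/\sqrt n$, then $\epsilon^{-2}$ dominates the other terms in (5) and (6) up to a constant. We may therefore assume $\epsilon>C_1/\sqrt n$. Then $n$ and $k$ are large, and every $m$ considered below is at most $n/\sqrt{C_1}$.

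We apply Proposition 2 with $J=2$, $\rho_1=\rho_0+5\epsilon$, $\delta=\epsilon$ and $L(t)=1\{t>2\epsilon\}$. The failure probability is then at least
$$\tfrac12\big(1-\mathrm{TV}(\bar P_0,\bar P_1)\big)-\mathrm{err}.$$
The last two terms of err are small by the choice of $C_1$. It suffices to show that $\mathrm{TV}(\bar P_0,\bar P_1)\le1/5$ and that $\log\Lambda$ is at most a small multiple of $k$.

*Unknown $\alpha$.* Let $m\le c\min\{k,n^{3/4}/\sqrt\epsilon\}$. Take $\pi_b=\mathcal N(0,\rho_b^2I/n)$ and $\alpha_b=\alpha(\rho_b)$. With the null law as $P_*$, the likelihood ratios are at most $2^m$ and have mean one. So $\Lambda=2^m$ is admissible. For $m\ge\sqrt n$, (17) gives $\mathrm{TV}(\bar P_0,\bar P_1)\le1/5$. Smaller $m$ follow because total variation is monotone in $m$. Hence $m_{\rm un}\ge c\min\{k,n^{3/4}/\sqrt\epsilon\}$.

*Known $\alpha$.* Let $m\le c\min\{k,\sqrt n\}/\epsilon$, and use the same $\alpha$ under both hypotheses. Let $\pi_0$ be the point mass at $\rho_0\mathbf e$, and take $P_*=\bar P_0$. Under $\pi_1$, let
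$$x=\rho_0\sqrt{1+\tau^2}\,\mathbf e+\tau w,$$
where $w$ is Gaussian on $\mathbf e^\perp$ with covariance $I/(n-1)$. Choose $\tau$ so that $\rho_1^2=\rho_0^2+(1+\rho_0^2)\tau^2$. Then $\tau^2\asymp\epsilon$.

Put $F=\lambda(2\Phi-1)$, $t=a^T\mathbf e$ and $D_w=F(a^Tx)-F(\rho_0t)$. The likelihood ratios for $w$ and $w'$ have inner product $(1+\Gamma)^m$ under $P_*$, where
$$\Gamma=\mathbb E_a\frac{D_wD_{w'}}{1-F(\rho_0t)^2}.$$
Gaussian averaging gives
$$\mathbb E[D_w\mid t]=F\left(\rho_0t\sqrt{\frac{1+\tau^2}{1+\tau^2\|w\|^2}}\right)-F(\rho_0t).$$
Since $tF'(t)$ is bounded, this is $O(\tau^2|\|w\|^2-1|)$. Gaussian interpolation also gives $|\operatorname{Cov}(D_w,D_{w'}\mid t)|\le C\tau^2|w^Tw'|$. As $|D_{w'}|\le2$, we obtain
$$(1+\Gamma)^m\le e^{\beta Y},\qquad Y=|w^Tw'|+\big|\|w\|^2-1\big|,\qquad \beta=Cm\tau^2.$$
Here $\beta$ is an arbitrarily small multiple of $\min\{k,\sqrt n\}$.

For independent $w$ and $w'$, the variable $\sqrt nY$ has bounded subexponential norm. So $\chi^2(\bar P_1\|\bar P_0)\le C\beta/\sqrt n$, which is small. For $w'=w$, we have $Y\le1+2|\|w\|^2-1|$, so $\Lambda=2e^\beta$ is admissible. Hence $m_{\rm kn}\ge c\min\{k,\sqrt n\}/\epsilon$.

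Since $m_{\rm un}\ge m_{\rm kn}$, both lower bounds follow. ∎

## Appendix C: Proof of Theorem 2

Put $\sigma=n^{3/2}/m^2$, so that $n^{-1/2}\ll\sigma\ll1$. We analyze (3), refine the two terms of (9), and apply the van Trees inequality. We keep the notation of Appendix B. All $o(1)$ terms are uniform in $\rho$.

### A. Error of the Estimator

At $(\mathbb EU,\mathbb EW)$, the derivative of (3) in $W$ equals $-(1+\rho^2)^2/(2\rho\mu_1^4)$. The error of this linear approximation is $O(|U-\mathbb EU|+|W-\mathbb EW|^2)$, which is $o(\sigma)$ in $L^2$ by Lemma 4. The mean squared error is therefore at most $(1+o(1))\sigma^2$ times
$$\frac{6(1+\rho^2)^4}{4\rho^2\mu_1^8}=\frac{6}{\mu_1^6\,\mu_3(g)^2}=V(\rho,\alpha), \tag{19}$$
where we used (2) and (8).

### B. The Diagonal Term

Use the posterior given measurements $2,\dots,m$. Lemma 3 with orders $3,3,1,1$ gives $\mathbb E\langle g_1\rangle^2\langle f_1\rangle^2=O(q^4)$. By (11), $\mathbb ES_1^2=\mathbb E\langle K_g\rangle+O(q^4)$.

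Put $R=w^Tw'$, $X=\|w\|^2-1$ and $X'=\|w'\|^2-1$. Expanding (7) to third order gives
$$K_g=\frac{\mu_3(g)^2}6\left(R^3+\frac32XX'R\right)+O\big(\Delta^4(1+\Delta)^2\big).$$
Here $\mathbb E\langle|XX'R|\rangle=O(q/n)=o(q^3)$.

We next show that $R/q\to\mu_1^2$ in probability. Let $\chi_i=y_if'(a_i^Tw)/\ell_i$. For a smooth bounded $F$ with bounded gradient, integration by parts under the posterior gives
$$n\langle wF\rangle=\langle\nabla F\rangle+\sum_ia_i\langle\chi_iF\rangle, \tag{20}$$
where the sum runs over the conditioning measurements. Take $F=1$. Since $\|AA^T/n-I\|\to0$ in probability,
$$\langle R\rangle=\|\langle w\rangle\|^2=(1+o_P(1))\,\frac1n\sum_i\langle\chi_i\rangle^2.$$
Let $\langle\cdot\rangle_i$ be the posterior with measurement $i$ also removed. Then
$$\langle\chi_i\rangle=\frac{y_i\langle f'(a_i^Tw)\rangle_i}{1+y_i\langle f_i\rangle_i}.$$
Both $f$ and $f'-\mu_1$ have order 1. By Lemma 3 and (10), $\langle f_i\rangle_i\to0$ and $\langle f'(a_i^Tw)\rangle_i\to\mu_1$ in $L^2$. Hence $\langle R\rangle/q\to\mu_1^2$ in probability. Lemma 2 gives $R-\langle R\rangle=O_P(n^{-1/2})=o_P(q)$.

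The moments of $R/q$ are bounded by (10). Using (19), we conclude that
$$\mathbb ES_1^2=(1+o(1))\,q^3/V. \tag{21}$$

### C. The Off-diagonal Term

Return to the posterior given $D$. We show that the right side of (12) is $o(q^2/n)$.

The function $f(t)-\mu_1t$ has order 3. By (15) and (16), replacing $f_2$ by $\mu_1a_2^Tw$ in $\operatorname{Cov}(g_1,f_2)$ causes a squared error of $O(q^4/n)$ in $\|\cdot\|_*$. By (20),
$$\operatorname{Cov}(g_1,w)=\frac{\langle g'(a_1^Tw)\rangle}n\,a_1+\frac1n\sum_{i\ge3}a_i\operatorname{Cov}(g_1,\chi_i).$$
On $\mathcal E$, the last term has squared norm at most $(2/n)\sum_i\operatorname{Cov}(g_1,\chi_i)^2$.

The vector $\chi=(\chi_i)_{i\ge3}$ is $C\sqrt n$-Lipschitz in $w$ on $\mathcal E$. By Lemma 2, its covariance matrix has operator norm at most $C$, and hence Frobenius norm at most $C\sqrt m$. With $\tilde\chi=\chi-\langle\chi\rangle$,
$$\mathbb E_{a_1}\sum_i\operatorname{Cov}(g_1,\chi_i)^2=\big\langle\tilde K_g(w,w')\,\tilde\chi(w)^T\tilde\chi(w')\big\rangle\le C\sqrt m\,\langle\tilde K_g^2\rangle^{1/2}.$$
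By (16), the expectation of this on $\mathcal E$ is $O(q^{5/2})$.

Put $p_i=\langle g'(a_i^Tw)\rangle/q$ and $\xi=a_1^Ta_2/\sqrt n$. Combining these estimates with (13) and (14) gives
$$\Big\|y_1y_2\Gamma_{12}-\frac{\mu_1q}{\sqrt n}\,p_1\xi\Big\|_*=o\Big(\frac q{\sqrt n}\Big).$$
The same holds with the indices exchanged. Since $g'$ has order 2, Lemma 3 and (10) show that the $p_i$ have bounded moments of each order. So does $\xi$.

Next,
$$Z-1=y_1\langle f_1\rangle+y_2\langle f_2\rangle+y_1y_2\langle f_1f_2\rangle.$$
The three terms have second moments $\mathbb E\langle K_f\rangle$, $\mathbb E\langle K_f\rangle$ and $\mathbb E\langle K_f^2\rangle$, which tend to zero. By Hölder's inequality, we may replace $1/Z$ by 1 in (12) at a cost of $o(q^2/n)$. It remains to show that $\mathbb E[1_{\mathcal E}\mathbb E_0\,p_1p_2\xi^2]\to0$. We have
$$0\le\mathbb E_0\,p_1p_2\xi^2=\frac1n\big\|\mathbb E_{a_1}[p_1a_1a_1^T]\big\|_F^2\le2(\mathbb E_{a_1}p_1)^2+\frac4n\,\mathbb E_{a_1}p_1^2.$$
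The last inequality uses $\operatorname{Var}(a^TMa)=2\|M\|_F^2$ for symmetric $M$. Since $\mu_0(g')=0$, we have $|\mathbb E_{a_1}p_1|\le C\langle|\|w\|-1|\rangle/q$. Its second moment is $O(1/(nq^2))=o(1)$.

Thus $\mathbb ES_1S_2\le o(q^3/m)$. Together with (9) and (21), this proves
$$I(\rho)\le\frac{1+o(1)}{V\sigma^2}. \tag{22}$$

### D. The Minimax Lower Bound

Fix an interior point $(\rho_0,\alpha_0)$, write $V_0=V(\rho_0,\alpha_0)$, and fix $h>0$. Give $\rho$ the prior of Lemma 1 with $a=h\sigma$. Let $L(t)=\min\{1,t^2/(2h\sigma)^2\}$.

Clipping an estimator to the support of the prior can only reduce its loss, and the loss is then quadratic. By (22) and the van Trees inequality, the Bayes risk for $L$ in the family $P_\rho$ is at least
$$\frac1{4h^2}\cdot\frac1{V_0^{-1}+\pi^2/h^2}-o(1).$$

Let $J=\lfloor n^{1/4}\rfloor$, and let $\rho_b$ be the $(b+\frac12)/J$ quantiles of the prior. Rounding $\rho$ to the point $\rho_b$ of its quantile cell moves it by at most $2h\sigma/J$ on average. By (17), and because $L$ is $1/(h\sigma)$-Lipschitz, the same lower bound holds for the uniform prior on $\{\rho_b\}$.

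Apply Proposition 2 with
$$\pi_b=\mathcal N(0,\rho_b^2I/n),\qquad \alpha_b=\alpha(\rho_b),\qquad \Lambda=2^m,\qquad \delta=(\sigma/\sqrt n)^{1/2}.$$
Since $m\le ck$ and $m\ll n$, we have $\mathrm{err}\to0$. Also $\delta/\sigma\to0$, so $L(t+\delta)\le t^2/(2h\sigma)^2+o(1)$. It follows that
$$\liminf\frac{\mathcal R}{\sigma^2}\ge\frac1{V_0^{-1}+\pi^2/h^2}.$$
Let $h\to\infty$ and take the supremum over interior points. By continuity of $V$, this matches the upper bound from Step A. ∎
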